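# Nonlinearities with Width-Independent Sharpness in the Modular Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The modular norm comes with a calculus that bounds the smoothness of a network by the sharpness of its parts. The resulting bound is independent of the width $d$ only if the sharpness of the nonlinearity is. In this paper, we ask which nonlinearities have this property and what they cost. We show that symmetry is an obstruction: any layer that commutes with permutations of its neurons has sharpness at least $\sqrt{2d/3}$ times its distance from the affine maps. We then remove the obstruction by embedding features into matrices of side $d^{2/3}$ and multiplying them. This gives layers of width-independent sensitivity and sharpness that reproduce the kernel of any polynomial activation exactly, and that of ReLU or GELU to any fixed accuracy. They cost $O(d^2)$ operations with schoolbook matrix multiplication and $O(d^{3/2+\varepsilon})$ with fast matrix multiplication, which is asymptotically less than one linear layer. Residual networks built from them are smooth in the modular norm, uniformly in width and depth. Finally, among circuits that do not amplify noise, order $d^2$ neurons are both necessary and sufficient.

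## 1 Introduction

Large et al. [1] equip every neural architecture with a norm on its weights, the *modular norm*. They prove that the gradient of the loss is Lipschitz in this norm, with a constant computed recursively from the *sharpness*, or second-derivative bound, of each module. For suitably scaled residual networks, the constant does not depend on depth.

Width is more delicate. Linear modules have sharpness independent of width, but an elementwise activation on $\mathbb R^d$ has sharpness of order $\sqrt d$ in the root-mean-square (RMS) norm. Large et al. meet this factor when broadcasting a module [1, Appendix C.3], and argue informally that typical perturbations do not feel it. Their framework, however, allows any weightless map, or *bond*, to serve as the nonlinearity. So one may ask:

> *Is there a bond that is as nonlinear as an ordinary activation, and about as cheap, whose sharpness does not grow with width?*

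The answer is yes, provided that the neurons are not exchangeable. We show that a bond with $h$ exchangeable units loses a factor $\sqrt h$, however the units are coupled (Proposition 1). We construct bonds that lose nothing and run in subquadratic time (Propositions 3 and 4), and obtain networks whose smoothness is independent of both width and depth (Proposition 5). We also determine, up to constants, the tradeoff between sharpness and neuron count for noise-stable circuits (Proposition 6). All proofs are in the appendix.

### 1.1 Related work

**Smoothness and width.** Xu, Li and Lu [2] identify the $\sqrt d$ growth for elementwise activations in the RMS–RMS operator norm, and avoid it by changing the norm and hence the optimizer. We keep the norm and change the nonlinearity. The elementwise obstruction is a relative of the classical fact that a superposition operator on $L^2[0,1]$ is Fréchet differentiable only if it is affine [3]. Proposition 1 needs no elementwise structure.

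**Nonlinearities.** Non-elementwise activations have been used to remove parameter symmetries [4], and matrix-valued preactivations appear in [5]. Both have aims different from ours. Assembling a prescribed kernel from products of random features is an idea of Kar and Karnick [6]. The new requirement here is a derivative bound at every input and in every direction.

**Random tensors.** A dense Gaussian tensor has the smallest possible ratio of spectral to Frobenius norm, up to a constant [7, 8]. It therefore gives a quadratic bond of bounded sharpness, but at cost $d^3$. We attain the same ratio at cost $d^{3/2+\varepsilon}$. We borrow Dvoretzky's theorem for Schatten norms in the form used by Aubrun, Szarek and Werner [9]. Fast substitutes for Gaussian matrices, such as [10], lose logarithmic factors, which would reintroduce a dependence on width. Our substitute avoids this loss through a recursion related to that of Indyk and Szarek [11]. Our lower bound on neurons adapts a duality argument of Bubeck, Li and Nagaraj [12] to second derivatives and arbitrary depth.

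## 2 Curvature in Normed Spaces

Throughout, $d\ge3$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|x\|=|x|/\sqrt d$ for the RMS norm on $\mathbb R^d$. Let $\mathbb B$ be the RMS unit ball and $\mathbb S$ its boundary. Expectations over $x$ are uniform on $\mathbb S$.

### 2.1 What counts as nonlinear?

A bond is a map $\Phi:\mathbb R^d\to\mathbb R^d$ that is $C^2$ near $\mathbb B$. Its *sensitivity* $\mu$ and *sharpness* $\gamma$ are the least constants such that

$$\|\nabla\Phi(x)[u]\|\le\mu\|u\|,\qquad \|\nabla^2\Phi(x)[u,v]\|\le\gamma\|u\|\|v\|\qquad\text{for all }x\in\mathbb B\text{ and all }u,v.$$

These are the notions of [1], restricted to the ball on which linear modules are well-normed. The identity map has $\gamma=0$, so we need to measure what a bond accomplishes.

**Definition 1 (Nonlinearity and kernel).** For $\Phi$ square-integrable on $\mathbb S$, the *nonlinearity* $\nu\ge0$ and the *kernel* $K_\Phi$ are

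$$\nu^2=\min_{A,c}\ \mathbb E\|\Phi(x)-Ax-c\|^2,\qquad K_\Phi(\rho)=\tfrac1d\,\mathbb E_Q\langle\Phi(Qy),\Phi(Qz)\rangle .$$

Here $Q$ is a Haar orthogonal matrix, and $y,z\in\mathbb S$ satisfy $\langle y,z\rangle=\rho d$.

Both quantities describe a bond placed after an orthogonally initialized linear module. Let $\Phi_j$ be the degree-$j$ spherical harmonic component of $\Phi$, and put $s_j(\Phi)=\mathbb E\|\Phi_j\|^2$. The Funk–Hecke formula [13] gives

$$K_\Phi(\rho)=\sum_{j\ge0}s_j(\Phi)P_j(\rho),\qquad \nu^2=\sum_{j\ge2}s_j(\Phi),\tag{2.1}$$

where the Gegenbauer polynomials $P_j$ satisfy $|P_j|\le P_j(1)=1$. For a fixed activation such as ReLU or GELU, $\nu$ is of order one.

### 2.2 The cost of symmetry

Write $d=rh$, and split the coordinates into $h$ units of $r$ coordinates each. A bond has *$h$ exchangeable units* if it commutes with every permutation of these units.

**Proposition 1 (Exchangeable units force curvature).** *A bond with $h\ge2$ exchangeable units satisfies*

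$$\gamma\ge\sqrt{2h/3}\;\nu .$$

The case $h=d$ covers elementwise activations, softmax, smooth normalization layers without learned gains, and all their compositions. Gated units are covered by $r=2$, after writing each output twice. The bond $x\mapsto\frac12x\odot x$ has $\gamma=\sqrt d$ and $\nu^2=\frac{d-1}{2(d+2)}$, so the constant is asymptotically within a factor $\sqrt3$ of optimal.

### 2.3 Preview of the construction

Elementwise squaring fails because it involves an $L^4$ norm, and the $L^4$ and RMS norms disagree on sparse vectors. The remedy is to embed $\mathbb R^d$ in a larger space so that the two norms are comparable on the image. For the ordinary $L^4$ norm, this takes about $d^2$ coordinates. For the Schatten 4-norm, a matrix with $d^{4/3}$ entries suffices.

We therefore embed, multiply matrices, and project back at random. The projection is scaled up so that typical outputs have unit size. No output becomes much larger than that, because the possible products have only $2d$ degrees of freedom.

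## 3 Constructing the Bonds

### 3.1 Butterfly embeddings

A dense embedding would cost $d^{7/3}$, so we first build a fast one. Fix an integer $m\ge3$ and set

$$n=\lceil d^{2/3}\rceil,\qquad k=\lceil d^{1/m}\rceil,\qquad R=k\lceil n^2/k^{m+1}\rceil .$$

Then $n^2\le Rk^m=O_m(d^{4/3})$. A *group* means one of the consecutive runs of $k$ coordinates that partition a vector.

**Definition 2 (Butterfly embedding).** Define $F_i:\mathbb R^{k^i}\to\mathbb R^{Rk^i}$ recursively, starting from $F_0t=(t,\dots,t)$. To compute $F_{i+1}x$:

1. split $x$ into $k$ pieces $x_1,\dots,x_k\in\mathbb R^{k^i}$, and form the vectors $\sqrt k\,F_ix_a$;
2. for each $j$, collect the $j$th groups of these $k$ vectors into one *block* of $k^2$ coordinates;
3. multiply each block by its own fresh $k^2\times k^2$ matrix of independent $N(0,k^{-2})$ entries.

The *butterfly embedding* $U:\mathbb R^d\to\mathbb R^{n\times n}$ pads its input with zeros, applies $F_m$, and arranges the first $n^2$ outputs as a matrix.

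Each of the $m$ levels costs $O(Rk^{m+2})$ operations in total. So $U$ and $U^\top$ can be applied in time $O_m(d^{4/3+2/m})$. Nevertheless, $U$ obeys Chevet's upper bound for dense Gaussian matrices, up to a constant.

**Proposition 2 (Butterflies behave like Gaussian matrices).** *There is a constant $A$, depending only on $m$, with the following property. Let $\mathcal N$ be a seminorm on $\mathbb R^{n\times n}$ with $\mathcal N(Y)\le\beta|Y|$ for all $Y$, and let $Z$ be a standard Gaussian matrix. With probability $1-o(1)$ as $d\to\infty$, uniformly in $\mathcal N$,*

$$\sup_{|x|=1}\mathcal N(Ux)\le A\big(\mathbb E\,\mathcal N(Z)+\beta\sqrt d\big).$$

*Moreover, for fixed $x$, the entries of $Ux$ are centered and uncorrelated, with variance $|x|^2$.*

### 3.2 Multipliers

**Definition 3 (Multiplier).** A bilinear map $b:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is a *$C$-multiplier* if

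$$\|b(x,y)\|\le C\|x\|\|y\|\ \text{ for all }x,y,\qquad\text{and}\qquad \sum_{i,j}\|b(e_i,e_j)\|^2=1 .$$

The second condition says that $\mathbb E\|b(x,y)\|^2=1$ for independent $x,y$ on $\mathbb S$. The elementwise product needs $C=\sqrt d$. By Hurwitz's theorem, $C=1$ is possible only in dimensions $1,2,4$ and $8$.

**Bond 1 (Matrix multiplier).** Draw three independent butterfly embeddings and freeze them. Set

$$b(x,y)=\lambda\,U_3^\top\big((U_1x)(U_2y)\big),$$

where $\lambda>0$ enforces the normalization in Definition 3.

**Proposition 3 (Fast multipliers exist).** *For every $m\ge3$ there is a constant $C_m$ such that, for all large $d$, Bond 1 is a $C_m$-multiplier with probability at least $0.99$. Its forward and backward passes each take $O(1)$ products of $n\times n$ matrices and $O_m(d^{4/3+2/m})$ further operations.*

Let $\omega$ be the exponent of matrix multiplication. Taking $m$ large gives cost $O(d^{2\omega/3+\varepsilon})$ for any $\varepsilon>0$. In particular:

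| Matrix multiplication algorithm | $m$ | Cost of Bond 1 |
|---|---|---|
| Schoolbook | 3 | $O(d^2)$ |
| Strassen | 4 | $O(d^{1.88})$ |
| $\omega\le9/4$ [14, 15] | 12 | $O(d^{3/2+\varepsilon})$ |

Viewed as a $d\times d\times d$ tensor, Bond 1 has spectral-to-Frobenius ratio $O(1/d)$, and no tensor of this shape has ratio below $1/d$. Yet its tensor rank is $O(d^{3/2+\varepsilon})$, whereas a generic tensor has rank of order $d^2$.

### 3.3 New activations from old

Iterating the multiplier lets us imitate any activation.

**Proposition 4 (Every kernel can be matched).** *Fix $p\ge1$ and $m\ge3$, and let $d$ be large. For every square-integrable $\Psi:\mathbb S\to\mathbb R^d$, there is a polynomial bond $\Phi$ of degree at most $p$ such that:*

1. *$s_j(\Phi)=s_j(\Psi)$ for all $j\le p$;*
2. *its sensitivity and sharpness are at most $C_{p,m}(\mathbb E\|\Psi\|^2)^{1/2}$, where $C_{p,m}$ does not depend on $d$;*
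3. *it is computed by $p-1$ calls to Bond 1 and $O(pd)$ further operations.*

*If $\Psi$ applies $\varphi\in L^2(N(0,1))$ elementwise, then*

$$\sup_\rho|K_\Phi(\rho)-K_\Psi(\rho)|\le e^{3/2}\min_{\deg f\le p}\ \mathbb E_{t\sim N(0,1)}\big(\varphi(t)-f(t)\big)^2 .\tag{3.1}$$

For a polynomial activation of degree at most $p$, the two kernels are equal at every large width. For ReLU, GELU or the absolute value, the right side of (3.1) tends to zero as $p$ grows, and it does not involve $d$.

### 3.4 Smoothness of the network

Subtracting $\Phi(0)$ and dividing by a constant makes these bonds fix the origin and have sensitivity at most one. Their sharpness stays bounded and, for non-affine $\varphi$ and large enough $p$, their nonlinearity stays bounded below.

Recall from [1] that $\mathsf{Linear}(d_{\rm out},d_{\rm in})$ maps $x$ to $\sqrt{d_{\rm out}/d_{\rm in}}\,Wx$, and that $\mathsf{Res}_L(\mathsf M)=(\frac{L-1}L\mathsf{Identity}+\frac1L\mathsf M)^L$. Let $\mathcal W_1$ be the convex set of weights in which every matrix has spectral norm at most one.

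**Proposition 5 (Smoothness at every width and depth).** *Let $\Phi$ be a bond with $\Phi(0)=0$, sharpness $\gamma$ and sensitivity at most one. Declare its sensitivity attribute to be one.*

1. *Consider the network*
$$\mathsf{Linear}(d_{\rm out},d)\circ\mathsf{Res}_L\big(\mathsf{Linear}(d,d)\circ\Phi\circ\mathsf{Linear}(d,d)\big)\circ\mathsf{Linear}(d,d_{\rm in}),$$
*with any positive masses on its three factors and equal masses on the hidden linear modules. Suppose the inputs have RMS norm at most one, and the error measure is $\sigma$-Lipschitz and $\tau$-smooth on the RMS unit ball. Then the gradient of the loss is Lipschitz on $\mathcal W_1$ in the modular norm, with constant $(2+2\gamma)\sigma+\tau$.*
2. *Consider $\mathsf{Linear}(1,d)\circ\Phi\circ\mathsf{Linear}(d,1)$, with a fraction $\theta$ of its mass on the input layer. For the square loss at input $1$ and target $1$, the corresponding Lipschitz constant is at least $\theta^2\gamma$.*

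With the bonds of Proposition 4, part 1 is independent of both $d$ and $L$. Part 2 shows that Proposition 1 constrains the loss itself, so a more careful sharpness calculus could not remove the factor $\sqrt d$.

## 4 Counting Neurons

Can ordinary neurons do the same job more cheaply? A *circuit* with $N$ neurons computes $z_i=\varphi_i(a_i)$ for $i=1,\dots,N$. Each $\varphi_i$ is $C^2$, and each $a_i$ is affine in $x,z_1,\dots,z_{i-1}$. The output $\Phi$ is affine in $x$ and $z$. Depth and weights are unrestricted.

Let $u_i(x)$ be the total gradient of $a_i$ with respect to $x$. Let $v_i(x)\in\mathbb R^d$ be the derivative of the output with respect to an additive perturbation of $z_i$.

**Definition 4 (Noise gain).** The *noise gain* $\kappa$ of a circuit is given by

$$\kappa^2=\mathbb E\sum_i\varphi_i''(a_i)^2\,|u_i|^4\,\|v_i\|^2 .$$

This quantity is unchanged by rescaling a neuron. If $|\varphi_i''|\le1$ and $|u_i|\le1$, it is at most the first-order RMS output error caused by independent unit noise in every neuron. An elementwise layer has $\kappa\le\sup|\varphi''|$.

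**Proposition 6 (Sharpness versus size).** *Every circuit satisfies*

$$\gamma\,\kappa\,\sqrt N\ \ge\ 2(d-1)\,\nu^2 .$$

*Conversely, there are absolute constants $c,C>0$ such that, for every factorization $d=rh$, some bond with $h$ exchangeable units is computed by a circuit with*

$$\nu\ge c,\qquad \gamma\le C\sqrt h,\qquad \kappa\le C,\qquad N\le Cd^2/h .$$

Thus Propositions 1 and 6 are simultaneously tight for every $h$. At bounded noise gain and nonlinearity of order one, the tradeoff is $\gamma^2N\asymp d^2$. Ordinary activations sit at one end, with $N=d$, and schoolbook multiplication sits at the other, with $\gamma=O(1)$. The subquadratic versions of Bond 1 must therefore amplify internal noise by a power of $d$.

## 5 Discussion: Limitations and Future Work

**Constants.** The constants in our proofs are very large, and they grow with $m$ and $p$. We have run no experiments. The results settle how sharpness can scale with width, and do not show that these bonds train better at present sizes.

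**Worst case versus training.** Sharpness is a supremum over inputs and directions. Propositions 1 and 5 do not say that a typical training run meets the worst case. Likewise, two bonds with the same kernel need not learn the same features.

**Staying in the ball.** Proposition 5 holds on $\mathcal W_1$, where the linear modules of [1] are well-normed. An optimizer must maintain this constraint for the bound to apply throughout training.

**The true exponent.** Without a bound on noise gain, we only locate the cost of an $O(1)$-multiplier between $d$ and $d^{2\omega/3+\varepsilon}$. Any lower bound with exponent above $4/3$ would prove $\omega>2$. We do not know whether near-linear time is possible.

## Appendix A: Proofs

We use four standard facts. Below, $g$ is a standard Gaussian vector.

- **(F1)** If $f$ is $\ell$-Lipschitz, then $\Pr[f(g)>\mathbb Ef(g)+\ell t]\le e^{-t^2/2}$. Consequently, each Gaussian matrix in Definition 2, whose expected operator norm is at most $2$, has operator norm at most $3$ except with probability $e^{-k^2/2}$.
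- **(F2)** The Euclidean unit sphere in $\mathbb R^D$ has a $\frac12$-net of size at most $5^D$. The supremum of a seminorm on the sphere is at most twice its maximum on the net.
- **(F3)** If $\Lambda$ is diagonal with entries in $[0,a]$, then $\mathbb E\,\mathcal N(\Lambda g)\le a\,\mathbb E\,\mathcal N(g)$ for every seminorm $\mathcal N$. To see this, add an independent Gaussian of covariance $a^2I-\Lambda^2$ and apply Jensen's inequality.
- **(F4)** A nonzero, nonnegative polynomial $S$ of degree at most $q$ satisfies $\Pr[S(g)\le\delta\,\mathbb ES(g)]\le C_0\,q\,\delta^{1/q}$, with $C_0$ absolute [16].

The Laplacian on $\mathbb S$ has eigenvalue $j(j+d-2)/d$ in degree $j$. This equals $(d-1)/d$ for $j=1$, and is at least $2$ for $j\ge2$. Hence

$$\operatorname{Var}f\le\tfrac d{d-1}\,\mathbb E|\nabla f|^2.\tag{A.1}$$

Write $J=\nabla\Phi$ and $\bar J=\mathbb EJ$. Apply the bound for $j\ge2$ to the coordinates of $\Phi(x)-\bar Jx$, and then apply (A.1) to the entries of $J$. This gives

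$$\nu^2\le\frac{\mathbb E|J-\bar J|^2}{2d}\le\frac{\mathbb E|\nabla^2\Phi|^2}{2(d-1)}.\tag{A.2}$$

Finally, in Euclidean terms, sharpness $\gamma$ means that on $\mathbb B$,

$$|\nabla^2\Phi(x)[u,v]|\le\tfrac{\gamma}{\sqrt d}|u||v|.\tag{A.3}$$

### Proposition 1: Exchangeable units force curvature

For a permutation $\Pi$ of the units, $J(\Pi x)\Pi=\Pi J(x)$. Therefore $\bar J$ and $M=\mathbb E(J-\bar J)^\top(J-\bar J)$ commute with $\Pi$. Viewed as an $h\times h$ array of $r\times r$ blocks, $M$ has one common diagonal block and one common off-diagonal block. It follows that

$$\operatorname{tr}M=(h-1)\operatorname{tr}_EM+\operatorname{tr}_VM,$$

where $E=\{(w,-w,0,\dots,0)\}$ and $V=\{(w,\dots,w)\}$ both have dimension $r$, and $\operatorname{tr}_E$, $\operatorname{tr}_V$ denote traces of compressions.

*The space $V$.* For any Euclidean unit vector $a$, inequality (A.3) gives

$$a^\top Ma\le\mathbb E|(J(x)-J(0))a|^2\le\gamma^2.$$

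So $\operatorname{tr}_VM\le r\gamma^2$.

*The space $E$.* This is the $-1$ eigenspace of the swap of the first two units. Let $P$ be the orthogonal projection onto $E$, and let $a\in E$ be a Euclidean unit vector. Since $\bar Ja\in E$,

$$a^\top Ma=\mathbb E|P(J-\bar J)a|^2+\mathbb E|(I-P)Ja|^2 .$$

Each of the $r$ coordinates of $PJa$ in an orthonormal basis of $E$ is $\gamma/\sqrt d$-Lipschitz. By (A.1), the first term is at most $r\gamma^2/(d-1)$.

The point $y=x-Px$ lies in $\mathbb B$ and is fixed by the swap. So $J(y)$ commutes with the swap, and $(I-P)J(y)a=0$. By (A.3), the second term is at most $(\gamma^2/d)\,\mathbb E|Px|^2=r\gamma^2/d$.

Since $(h-1)r\le d-1$, we conclude that $\operatorname{tr}M\le2r\gamma^2+r\gamma^2$. Now (A.2) gives $\nu^2\le3r\gamma^2/(2d)=3\gamma^2/(2h)$. ∎

### Proposition 2: Butterflies behave like Gaussian matrices

The idea is that every output is evenly spread over the groups, apart from a short remainder. For $y\in\mathbb R^{Rk^i}$, define the norm

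$$[y]_i=\min_{y=f+e}\ \max\Big(\max_j\frac{|f_{(j)}|}{\sqrt k},\ \frac{|e|}{k^{i/2}}\Big),$$

where $f_{(j)}$ is the $j$th group of $f$. Let $G_{i+1}$ be the block-diagonal matrix in step 3 of Definition 2. The number of blocks is polynomial in $k$. So by (F1), all the $G_i$ have operator norm at most $3$ with probability $1-o(1)$.

*Step 1: one level.* Condition on $F_i$, and suppose $[F_ix]_i\le a|x|$ for all $x$. Put $D=k^{i+1}$, and fix $x=(x_1,\dots,x_k)\in\mathbb R^D$ with $|x|=1$.

Decompose each $F_ix_c=f_c+e_c$ optimally. Multiplying by $\sqrt k$ and collecting groups into blocks gives a vector $f+e$. Each block of $f$ has squared norm at most $k\sum_ca^2k|x_c|^2=a^2k^2$. Also $|e|^2\le k\sum_ca^2k^i|x_c|^2=a^2D$.

The coordinates of $G_{i+1}f$ are therefore independent centered Gaussians of variance at most $a^2$. That is,

$$F_{i+1}x=\Lambda g+G_{i+1}e,\qquad|e|\le a\sqrt D,\tag{A.4}$$

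where $\Lambda$ is diagonal with entries in $[0,a]$. Both $\Lambda$ and $e$ are fixed under the conditioning. We do not need $g$ to be independent of $G_{i+1}$.

*Step 2: induction.* We claim that, with probability $1-o(1)$, we have $[F_ix]_i\le14^i|x|$ for all $x$ and all $i<m$. This is clear for $i=0$.

Let $\mathcal K$ be the set of vectors whose groups all have Euclidean norm at most $2\sqrt k$. By (F1), for large $d$,

$$\mathbb E\operatorname{dist}(g,\mathcal K)^2=\sum_j\mathbb E\big(|g_{(j)}|-2\sqrt k\big)_+^2\le Rk^m\int_0^\infty2s\,e^{-(\sqrt k+s)^2/2}\,ds\le2Rk^me^{-k/2}\le1 .$$

By (F1) again, $\operatorname{dist}(g,\mathcal K)\le1+3\sqrt D\le4\sqrt D$ except with probability $e^{-9D/2}$. In that case $[g]_{i+1}\le4$, and so $[\Lambda g]_{i+1}\le4a$. If $G_{i+1}$ has norm at most $3$, then (A.4) gives $[F_{i+1}x]_{i+1}\le7a$.

A union bound over a net of size $5^D$ costs at most $e^{-2D}\le e^{-2k}$ in probability. By (F2), $[F_{i+1}x]_{i+1}\le14a|x|$ for all $x$. This proves the claim.

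*Step 3: the last level.* Apply (A.4) with $i=m-1$ and $a=14^{m-1}$. Extend $\mathcal N$ by ignoring the discarded coordinates. For a fixed $x\in\mathbb R^d$ with $|x|=1$, (F1) and (F3) give

$$\mathcal N(\Lambda g)\le a\,\mathbb E\,\mathcal N(Z)+3a\beta\sqrt d$$

except with probability $e^{-9d/2}$. Since $k^m\le2^md$, we also have $\mathcal N(G_me)\le3a\beta\,2^{m/2}\sqrt d$. A union bound over a net of size $5^d$, together with (F2), proves the stated inequality.

*Second moments.* Given $F_i$, the coordinates of $F_{i+1}x$ are independent centered Gaussians. The variance of each is the mean square of the block that produces it. By induction, this has expectation $k^{-2}\cdot k\cdot\sum_ck|x_c|^2=|x|^2$. ∎

### Proposition 3: Fast multipliers exist

Write $B(x,y)=U_3^\top((U_1x)(U_2y))$.

*Upper bound.* The Schatten norm $|Y|_4=(\operatorname{tr}(YY^\top)^2)^{1/4}$ satisfies $|Y|_4\le|Y|$. Also $\mathbb E|Z|_4^4=2n^3+n^2\le24d^2$, so $\mathbb E|Z|_4\le3\sqrt d$. By Proposition 2, with probability $1-o(1)$,

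$$|U_lx|_4\le4A\sqrt d\,|x|\qquad\text{for all }x\text{ and }l=1,2,3.\tag{A.5}$$

Condition on $U_1,U_2$ satisfying (A.5). Hölder's inequality for Schatten norms gives $|(U_1x)(U_2y)|\le\beta:=16A^2d$ whenever $|x|=|y|=1$. Define

$$\mathcal N(Y)=\max_{x,y}\big|\langle Y,(U_1x)(U_2y)\rangle\big|,$$

with $x$ and $y$ ranging over a net from (F2). Then $\mathcal N(Y)\le\beta|Y|$. The usual bound on a maximum of Gaussians gives $\mathbb E\,\mathcal N(Z)\le\beta\sqrt{2\log(2\cdot25^d)}\le3\beta\sqrt d$.

Apply Proposition 2 to $U_3$, and then (F2) in each of $x$ and $y$. With probability $1-o(1)$,

$$|B(x,y)|\le256A^3d^{3/2}|x||y|\qquad\text{for all }x,y.\tag{A.6}$$

*Normalization.* Let

$$S=\sum_{i,j}|B(e_i,e_j)|^2=\sum_{i,j,l}\langle U_3e_l,(U_1e_i)(U_2e_j)\rangle^2 .$$

Each inner product is a sum of $n^3$ triple products of matrix entries. These triple products are orthonormal random variables, by independence and the last statement of Proposition 2. So $\mathbb ES=d^3n^3\ge d^5$.

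The quantity $S$ is a polynomial of degree $6m$ in the Gaussian entries. By (F4), there is $\delta=\delta(m)>0$ such that $S\ge\delta d^5$ with probability at least $0.995$. On this event,

$$\lambda=\sqrt{d/S}\le\delta^{-1/2}d^{-2}.\tag{A.7}$$

Combining (A.6) and (A.7) gives $\|b(x,y)\|\le256A^3\delta^{-1/2}\|x\|\|y\|$.

*Cost.* We have $\langle z,b(x,y)\rangle=\lambda\operatorname{tr}\big((U_3z)^\top(U_1x)(U_2y)\big)$. The gradient of this expression in any one of $x,y,z$ takes one matrix product and three applications of a butterfly or its transpose. ∎

### Proposition 4: Every kernel can be matched

Let $b$ be a $C_m$-multiplier, and assume $d\ge2p$. Choose $p$ disjoint sets of at least $d/(2p)$ coordinates each, with coordinate projections $\pi_1,\dots,\pi_p$. Define

$$q_1(x)=\pi_1x,\qquad q_j(x)=b\big(\Pi_j\,q_{j-1}(x),\ \Pi_j'\,\pi_jx\big),$$

where the signed permutations $\Pi_j,\Pi_j'$ will be chosen below. Each coordinate of $q_j$ is homogeneous of degree $j$, and has degree at most one in each variable. It is therefore a harmonic polynomial.

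A uniformly random signed permutation satisfies $\mathbb E(\Pi u)(\Pi u)^\top=\|u\|^2I$. For independent $\Pi$ and $\Pi'$, the normalization of $b$ then gives

$$\mathbb E\|b(\Pi u,\Pi'v)\|^2=\|u\|^2\|v\|^2.$$

The vectors $q_{j-1}(g)$ and $\pi_jg$ are independent, and $\mathbb E\|\pi_jg\|^2\ge1/(2p)$. So the permutations can be chosen one pair at a time to ensure

$$\mathbb E\|q_j(g)\|^2\ge(2p)^{-j}.\tag{A.8}$$

Since $\mathbb E\|g\|^{2j}=\prod_{i<j}(1+2i/d)\le2^j$, homogeneity gives $t_j:=\mathbb E\|q_j(x)\|^2\ge(4p)^{-j}$. Set

$$\Phi=\sqrt{s_0(\Psi)}\,(1,\dots,1)+\sum_{j=1}^p\sqrt{s_j(\Psi)/t_j}\ q_j .$$

Parts 1 and 3 are immediate. For part 2, note that $q_j$ is the diagonal of a $j$-linear map of RMS norm at most $C_m^{j-1}$. On $\mathbb B$, its first two derivatives are therefore bounded by $jC_m^{j-1}$ and $j(j-1)C_m^{j-1}$. Also $s_j(\Psi)\le\mathbb E\|\Psi\|^2$, and part 2 follows.

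By (2.1), the kernels differ by at most $\sum_{j>p}s_j(\Psi)$. This is the squared $L^2$ distance from $\Psi$ to the polynomial maps of degree at most $p$. For elementwise $\Psi$, it is at most $\mathbb E(\varphi(x_1)-f(x_1))^2$ for every polynomial $f$ of degree at most $p$. On $t^2\le d$, the density of $x_1$ is

$$\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\Big(1-\frac{t^2}d\Big)^{(d-3)/2}\le\frac{e^{3/2}}{\sqrt{2\pi}}\,e^{-t^2/2},$$

where we used $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$. This proves (3.1). ∎

### Proposition 5: Smoothness at every width and depth

*Part 1.* For weights in $\mathcal W_1$, the linear modules and $\Phi$ preserve RMS unit balls. So do the residual blocks, by convexity. Every module is thus evaluated at a point where it is well-normed and its sharpness bounds hold. The estimates of [1] are pointwise applications of the chain rule, so they apply on this domain.

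We use the following results of [1], which concern the triple $(\alpha,\beta,\gamma)$ of weight–weight, weight–input and input–input sharpness constants.

- A linear module is $(0,1,0)$-sharp (Appendix B.1).
- For unit-sensitivity modules with mass fractions $p_1,p_2$, the composite $\mathsf M_2\circ\mathsf M_1$ has constants (Proposition 8)
$$\big(p_1^2\alpha_1+p_2^2\alpha_2+2p_1p_2\beta_2+p_1^2\gamma_2,\ \ p_1\beta_1+p_2\beta_2+p_1\gamma_2,\ \ \gamma_1+\gamma_2\big).$$
- $\mathsf{Res}_L$ turns $(\alpha,\beta,\gamma)$ into $(\alpha+\beta+\frac\gamma3,\ \beta+\frac\gamma2,\ \gamma)$ (Proposition 4).
- The loss of a well-normed network has Hessian bounded by $\sigma\alpha+\tau$ in the modular norm (Proposition 5).

It follows that $\Phi\circ\mathsf{Linear}$ is $(\gamma,1+\gamma,\gamma)$-sharp. The residue is then $(\frac12+\frac\gamma4,\,1+\frac\gamma2,\,\gamma)$-sharp, and the residual stack is $(\frac32+\frac{13}{12}\gamma,\,1+\gamma,\,\gamma)$-sharp. All three constants of the stack are at most $2+2\gamma$.

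Since $p_1^2+2p_1p_2+p_2^2=1$, composing with the input layer and then the output layer preserves $\alpha\le2+2\gamma$. Integrating the Hessian bound along segments in $\mathcal W_1$ proves part 1.

*Part 2.* The output is $y=\langle w_2,\Phi(\sqrt d\,w_1)\rangle/\sqrt d$, with $|w_1|,|w_2|\le1$. By the definition of $\gamma$, there are such weights, and Euclidean unit directions $a,a'$, for which $\nabla^2_{w_1}y[a,a']=\gamma$.

The loss $\mathcal L=\frac12(y-1)^2$ satisfies $\mathcal L(w_1,-w_2)-\mathcal L(w_1,w_2)=2y$. So $|\nabla^2_{w_1}\mathcal L[a,a']|\ge\gamma$ at one of these two points. Both $(a,0)$ and $(a',0)$ have modular norm $1/\theta$, which proves part 2. ∎

### Proposition 6: Sharpness versus size

*Lower bound.* Let $w_{ij}$ be the coefficient of $z_j$ in $a_i$. The chain rule gives

$$\nabla^2z_i=\varphi_i''(a_i)\,u_i\otimes u_i+\varphi_i'(a_i)\sum_{j<i}w_{ij}\nabla^2z_j .$$

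The same triangular system governs the first-order response to additive perturbations of the neurons, with the first term playing the role of the perturbation. Hence

$$T:=\nabla^2\Phi(x)=\sum_i\varphi_i''(a_i)\,v_i\otimes u_i\otimes u_i .$$

Pair this identity with $T$. Then (A.3) and the Cauchy–Schwarz inequality give

$$|T|^2=\sum_i\varphi_i''\,\langle v_i,T[u_i,u_i]\rangle\le\gamma\sum_i|\varphi_i''|\,\|v_i\|\,|u_i|^2\le\gamma\sqrt N\Big(\sum_i(\varphi_i'')^2\|v_i\|^2|u_i|^4\Big)^{1/2}.$$

By Jensen's inequality, $\mathbb E|T|^2\le\gamma\kappa\sqrt N$. Now apply (A.2).

*Attainment.* If $r$ is below an absolute constant, take $\Phi(x)=\frac12x\odot x$. It has $N=d$, $\kappa=1$, $\gamma=\sqrt{rh}$ and $\nu^2\ge\frac15$.

Otherwise, take a multiplier in dimension $r$ with $m=3$, satisfying (A.5)–(A.7). Let $q_2$ be the quadratic map from the proof of Proposition 4, with $p=2$. Let $\Phi$ apply $q_2$ to each of the $h$ units.

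The coordinates of $\Phi$ are harmonic quadratics. So (A.8) gives $\nu^2\ge\frac1{16}(1+2/d)^{-1}\ge\frac1{32}$. On each unit, the second derivative is bounded in Euclidean norms by $2C_3/\sqrt r$. The same bound holds for $\Phi$, so $\gamma\le2C_3\sqrt h$.

Multiply the matrices by the schoolbook method, and write each scalar product as $st=\frac14(s+t)^2-\frac14(s-t)^2$. This uses

$$N=2h\lceil r^{2/3}\rceil^3\le16hr^2=16d^2/h$$

neurons, each with $\varphi''=\frac12$. Every entry of a matrix is bounded by its Schatten 4-norm. So by (A.5), each entry of $U_lx$ is a linear form of Euclidean norm $O(\sqrt r)$. This gives $|u_i|^2=O(r)$. Together with (A.7), it also gives $|v_i|^2=O(r^{-3})$. Therefore

$$\kappa^2=O\big(hr^2\cdot r^2\cdot r^{-3}/d\big)=O(1).$$

This completes the proof. ∎
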